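\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\newtheorem{example}{Example}

\title{A short proof of the Chebyshev distance formulas for systems of $\min-\rightarrow$ fuzzy relational equations with the Gödel, Goguen and Łukasiewicz implications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we give a short, self-contained proof of Baaj's formulas for the Chebyshev distance $\nabla$ associated to a finite system $\Gamma \Box_{\rightarrow}^{\min} x = \beta$, where $\rightarrow$ is the Gödel, the Goguen or the Łukasiewicz implication. The idea is to work with strict error bounds. For any continuous t-norm, the negation of the residuation law then eliminates the implication and leaves inequalities between two values of the t-norm. Each of the three formulas is obtained by solving one such inequality, and the Goguen and Łukasiewicz formulas also come out in a shorter form. Finally, we recover that $\nabla$ is always attained for these two implications, and that it need not be attained for the Gödel implication.
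\end{abstract}

\section{Introduction}

The theory of fuzzy relational equations began with Sanchez's consistency criterion for $\max-\min$ systems \cite{sanchez}. Criteria of the same kind are known for $\max-T$ systems, where $T$ is a continuous t-norm, and for $\min-\rightarrow$ systems, where $\rightarrow$ is the residual implicator of $T$ \cite{miyakoshi,perfilieva}. When a system has no solution, one may ask how far its second member must be moved, in the $L_\infty$ norm, for a solution to exist. This Chebyshev distance was studied algorithmically for $\max-\min$ and $\max-T$ systems in \cite{cuninghame,lifang}. Baaj computed it explicitly for the $\max-\min$, max-product and max-Łukasiewicz compositions \cite{baajmaxmin,baajprod}, and recently considered the $L_1$ and $L_2$ norms for $\max-\min$ systems \cite{baajmip}.

In \cite{baaj}, Baaj treated the systems $\Gamma \Box_{\rightarrow}^{\min} x = \beta$. He wrote their Chebyshev distance as $\nabla=\max_j\nabla_j$, with one term for each equation, and gave formulas for $\nabla_j$ for the Gödel, Goguen and Łukasiewicz implications. He also showed that $\nabla$ is always attained in the last two cases, but not always in the first. His proof, which is the only one we know of, requires a separate case analysis for each implication (Lemmas 4, 9 and 13 of \cite{baaj}). The Gödel and Goguen cases then need a subsequence argument. The Goguen case also relies on Proposition 2 of \cite{baajprod}, and attainment in that case takes two more lemmas and a further case analysis.

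In this article, we prove the same results by a shorter route. For a continuous t-norm $T$ and $0<\delta\le 1-\beta_j$, we show in (Theorem \ref{th:main}) that
\[
\nabla_j<\delta
\quad\Longleftrightarrow\quad
\exists i\ \forall l,\quad T\big(\gamma_{li},(\beta_l-\delta)^+\big)<T\big(\gamma_{ji},\beta_j+\delta\big).
\]
The implication does not occur in this condition, so its branches and discontinuities play no role. Solving the condition for $\delta$ gives the three formulas (Theorems \ref{th:godel}, \ref{th:goguen} and \ref{th:luka}). This criterion is our main contribution. The reduction that precedes it (Lemma \ref{lem:red}) is due to Baaj \cite[Theorem 1 and Proposition 5]{baaj}, who adapted an idea of Cuninghame-Green and Cechlárová \cite{cuninghame}; we reprove it directly from the residuation law. For attainment (Proposition \ref{prop:min}), we use the closedness argument given for the Łukasiewicz implication in \cite[Proposition 9]{baaj}. We observe that it only needs continuity in the second variable, so that it covers the Goguen implication as well. No result of the articles above is assumed in our proofs.

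The notations and definitions are collected in (Section \ref{sec:back}). The results valid for every continuous t-norm are proved in (Section \ref{sec:gen}). They are applied to the Gödel implication in (Section \ref{sec:godel}), to the Goguen implication in (Section \ref{sec:goguen}) and to the Łukasiewicz implication in (Section \ref{sec:luka}). We end with a perspective.

\section{Background}\label{sec:back}

In this section, we fix our notations, which mostly follow \cite{baaj}, and we state the problem.

\subsection{Notations}

We fix a matrix $\Gamma=[\gamma_{ji}]\in[0,1]^{m\times n}$ and a vector $\beta=[\beta_j]\in[0,1]^m$, with $m,n\ge1$. The indices $j$ and $l$ range over $\{1,\dots,m\}$ and the index $i$ over $\{1,\dots,n\}$. Vectors are ordered componentwise. We put
\[
t^+=\max(t,0),\qquad \Vert v\Vert=\max_j|v_j|,\qquad \mathcal A_j=\{i\mid\gamma_{ji}>0\}.
\]
A minimum over the empty set is equal to $1$.

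\subsection{T-norms and their residual implicators}

Let $T$ be a continuous t-norm \cite{klement}, i.e., a continuous, commutative, associative and non-decreasing operation on $[0,1]$ with neutral element $1$. Its residual implicator is $a\rightarrow y=\max\{z\in[0,1]\mid T(a,z)\le y\}$. It is non-decreasing in $y$, and for all $a,y,z\in[0,1]$ it satisfies the residuation law:
\begin{equation}\label{eq:res}
z\le (a\rightarrow y)\quad\Longleftrightarrow\quad T(a,z)\le y.
\end{equation}
Negating both sides, we get:
\begin{equation}\label{eq:neg}
(a\rightarrow y)<z\quad\Longleftrightarrow\quad y<T(a,z).
\end{equation}
The Gödel, Goguen and Łukasiewicz implications and their t-norms are, respectively:
\begin{align*}
T_M(a,z)&=\min(a,z), & a\rightarrow_G y&=y\ \text{ if } y<a,\ \text{ and } 1 \text{ otherwise},\\
T_P(a,z)&=az, & a\rightarrow_{GG}y&=\min(y/a,1)\ \text{ if } a>0,\ \text{ and } 1 \text{ if } a=0,\\
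T_L(a,z)&=(a+z-1)^+, & a\rightarrow_L y&=\min(1-a+y,1).
\end{align*}

\subsection{Chebyshev distance associated to the second member of a system}

For $x\in[0,1]^n$, the vector $\Gamma\Box_\rightarrow^{\min}x$ has components $\min_i(\gamma_{ji}\rightarrow x_i)$. The second members of the consistent systems with matrix $\Gamma$ form the set
\[
\mathcal D=\{\Gamma\Box_\rightarrow^{\min}x\mid x\in[0,1]^n\}.
\]

\begin{definition}
The Chebyshev distance of the system $\Gamma\Box_\rightarrow^{\min}x=\beta$ is $\nabla=\inf_{d\in\mathcal D}\Vert\beta-d\Vert$. A vector $d\in\mathcal D$ with $\Vert\beta-d\Vert=\nabla$ is a Chebyshev approximation of $\beta$, and any $x$ with $\Gamma\Box_\rightarrow^{\min}x=d$ is then an approximate solution. We say that $\nabla$ is attained if such a vector $d$ exists.
\end{definition}

\section{General results for a continuous t-norm}\label{sec:gen}

In this section, $T$ is any continuous t-norm. We first split $\nabla$ into one term for each equation, and then characterize each term.

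\subsection{Decomposition of the Chebyshev distance}

\begin{notation}
For $\delta\in[0,1]$, we define $\xi(\delta)\in[0,1]^n$ and $d(\delta)\in\mathcal D$ by
\[
\xi(\delta)_i=\max_l T\big(\gamma_{li},(\beta_l-\delta)^+\big),\qquad d(\delta)=\Gamma\Box_\rightarrow^{\min}\xi(\delta).
\]
Both vectors are non-increasing in $\delta$. We put
\[
E_j=\{\delta\in[0,1]\mid d(\delta)_j\le\beta_j+\delta\},\qquad \nabla_j=\inf E_j,\qquad E=\bigcap_j E_j.
\]
\end{notation}

In \cite{baaj}, $d(\delta)$ is written $G(\underline\beta(\delta))$, and $E_j$, $\nabla_j$ and $E$ have the same meaning as here. Since $d(\delta)_j$ is non-increasing and at most $1$, the set $E_j$ is an interval containing $[1-\beta_j,1]$. In particular, $0\le\nabla_j\le1-\beta_j$.

\begin{lemma}\label{lem:red}
We have $\nabla=\inf E=\max_j\nabla_j$. The distance $\nabla$ is attained if and only if $\nabla\in E$. In that case, $d(\nabla)$ is the lowest Chebyshev approximation of $\beta$ and $\xi(\nabla)$ is an approximate solution.
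\end{lemma}

\begin{proof}
Let $\delta\in[0,1]$. By (\ref{eq:res}), for every $x\in[0,1]^n$:
\[
\forall l,\ (\Gamma\Box_\rightarrow^{\min}x)_l\ge\beta_l-\delta
\quad\Longleftrightarrow\quad
\forall l\ \forall i,\ (\beta_l-\delta)^+\le(\gamma_{li}\rightarrow x_i)
\quad\Longleftrightarrow\quad
\xi(\delta)\le x.
\]
As $\Gamma\Box_\rightarrow^{\min}x$ is non-decreasing in $x$, the vector $d(\delta)$ is the lowest $d\in\mathcal D$ satisfying all the lower bounds $d_l\ge\beta_l-\delta$. Hence some $d\in\mathcal D$ satisfies $\Vert\beta-d\Vert\le\delta$ if and only if $d(\delta)$ satisfies all the upper bounds $d(\delta)_j\le\beta_j+\delta$, i.e., $\delta\in E$; and $d(\delta)$ is then the lowest such $d$. This gives $\nabla=\inf E$ and, for $\delta=\nabla$, the statements on attainment. Finally, $\inf E=\max_j\nabla_j$ because the $E_j$ are subintervals of $[0,1]$ containing $1$.
\end{proof}

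\begin{proposition}\label{prop:min}
Suppose that $y\mapsto(a\rightarrow y)$ is continuous for each fixed $a\in[0,1]$. Then $\nabla_j\in E_j$ for all $j$, and $\nabla\in E$.
\end{proposition}

\begin{proof}
The map $\delta\mapsto d(\delta)$ is continuous, so the non-empty sets $E_j$ and $E$ are closed.
\end{proof}

\subsection{Elimination of the implication}

\begin{theorem}\label{th:main}
Let $1\le j\le m$ and $0<\delta\le1-\beta_j$. We have $\nabla_j<\delta$ if and only if there is an index $i$ such that, for all $l$:
\begin{equation}\label{eq:key}
T\big(\gamma_{li},(\beta_l-\delta)^+\big)<T\big(\gamma_{ji},\beta_j+\delta\big).
\end{equation}
\end{theorem}

\begin{proof}
The condition says that $\xi(\delta)_i<T(\gamma_{ji},\beta_j+\delta)$ for some $i$. By (\ref{eq:neg}), it is equivalent to $d(\delta)_j<\beta_j+\delta$.

If $\nabla_j<\delta$, take $\delta'\in E_j$ with $\delta'<\delta$. Then $d(\delta)_j\le d(\delta')_j\le\beta_j+\delta'<\beta_j+\delta$.

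Conversely, suppose that the condition holds at $\delta$. Since $T$ is continuous, the $m$ strict inequalities (\ref{eq:key}) still hold at some $\delta'$ with $0<\delta'<\delta$. Then $d(\delta')_j<\beta_j+\delta'$, so $\nabla_j\le\delta'<\delta$.
\end{proof}

\begin{corollary}\label{cor:rule}
Let $\tau\ge0$. Suppose that, for all $\delta\in(0,1-\beta_j]$, the condition of (Theorem \ref{th:main}) is equivalent to $\tau<\delta$. Then $\nabla_j=\min(1-\beta_j,\tau)$.
\end{corollary}

\begin{proof}
The numbers $\nabla_j$ and $\min(1-\beta_j,\tau)$ lie in $[0,1-\beta_j]$, and each $\delta\in(0,1-\beta_j]$ exceeds both or neither. If they were distinct, taking $\delta$ equal to the larger one would contradict this.
\end{proof}

It remains to solve (\ref{eq:key}) for $\delta$ when $T$ is $T_M$, $T_P$ or $T_L$. As in \cite{baaj}, the symbols $\theta_{ji}$, $\zeta_{ji}$ and $\tau_j$ are defined separately for each implication.

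\section{Chebyshev distance for systems based on \texorpdfstring{$\min-\rightarrow_G$}{min-Gödel} composition}\label{sec:godel}

In this section, $T=T_M$. We prove Theorem 2 of \cite{baaj} and determine when $\nabla$ is attained.

\begin{notation}
We put
\[
\theta_{ji}=\max_{l:\ \gamma_{li}\ge\gamma_{ji}}(\beta_l-\gamma_{ji}),\qquad
\zeta_{ji}=\max_l\min\Big(\frac{(\beta_l-\beta_j)^+}{2},(\gamma_{li}-\beta_j)^+\Big).
\]
\end{notation}

\begin{lemma}\label{lem:godel}
For all $i$, $j$ and $\delta\in[0,1]$:
\begin{enumerate}
\item $\xi(\delta)_i<\gamma_{ji}$ if and only if $i\in\mathcal A_j$ and $\theta_{ji}<\delta$.
\item $\xi(\delta)_i\le\beta_j+\delta$ if and only if $\zeta_{ji}\le\delta$. If $\delta>0$, the same holds with both inequalities strict.
\end{enumerate}
\end{lemma}

\begin{proof}
The number $\xi(\delta)_i$ is the maximum of $0$ and the numbers $\min(\gamma_{li},\beta_l-\delta)$.

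1. The inequality $0<\gamma_{ji}$ means $i\in\mathcal A_j$. The inequality $\min(\gamma_{li},\beta_l-\delta)<\gamma_{ji}$ is automatic if $\gamma_{li}<\gamma_{ji}$, and otherwise means $\beta_l-\gamma_{ji}<\delta$.

2. The inequality $\min(\gamma_{li},\beta_l-\delta)\le\beta_j+\delta$ means $\min\big(\gamma_{li}-\beta_j,\frac{\beta_l-\beta_j}{2}\big)\le\delta$, and likewise with $<$. Now $\zeta_{ji}$ is the maximum of $0$ and these last minima. The term $0$ imposes no condition on either side, since $\delta\ge0$, and $\delta>0$ in the strict case.
\end{proof}

\begin{theorem}\label{th:godel}
For the Gödel implication, $\nabla=\max_j\nabla_j$, where
\[
\nabla_j=\min(1-\beta_j,\tau_j),\qquad \tau_j=\min_{i\in\mathcal A_j}\max(\theta_{ji},\zeta_{ji}).
\]
\end{theorem}

\begin{proof}
Let $0<\delta\le1-\beta_j$. The condition of (Theorem \ref{th:main}) says that $\xi(\delta)_i<\min(\gamma_{ji},\beta_j+\delta)$ for some $i$. By (Lemma \ref{lem:godel}), this means $\tau_j<\delta$. We conclude by (Corollary \ref{cor:rule}) and (Lemma \ref{lem:red}).
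\end{proof}

A single equation is enough to show that $\nabla$ need not be attained:

\begin{example}
Let $\Gamma=[0.5]$ and $\beta=[0.6]$. Then $\mathcal D=[0,0.5)\cup\{1\}$, so $\nabla=0.1$ and $\beta$ has no Chebyshev approximation. Here $\theta_{11}=0.1$ and $\zeta_{11}=0$.
\end{example}

The following criterion contains Proposition 8 and Corollary 2 of \cite{baaj}.

\begin{proposition}
For the Gödel implication, $\nabla_j\in E_j$ if and only if $\nabla_j=1-\beta_j$ or some $i\in\mathcal A_j$ satisfies $\theta_{ji}<\zeta_{ji}=\nabla_j$. The distance $\nabla$ is attained if and only if this holds for every $j$ such that $\nabla_j=\nabla$.
\end{proposition}

\begin{proof}
Since $1-\beta_j\in E_j$, we may assume that $\delta:=\nabla_j<1-\beta_j$. By the definition of $\rightarrow_G$, we then have $\delta\in E_j$ if and only if some $i$ satisfies $\xi(\delta)_i<\gamma_{ji}$ and $\xi(\delta)_i\le\beta_j+\delta$. By (Lemma \ref{lem:godel}), this means $i\in\mathcal A_j$, $\theta_{ji}<\delta$ and $\zeta_{ji}\le\delta$. As $\max(\theta_{ji},\zeta_{ji})\ge\tau_j=\delta$, the last two inequalities amount to $\theta_{ji}<\zeta_{ji}=\delta$. The second statement follows from (Lemma \ref{lem:red}), because $\nabla\in E_j$ whenever $\nabla_j<\nabla$.
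\end{proof}

\section{Chebyshev distance for systems based on \texorpdfstring{$\min-\rightarrow_{GG}$}{min-Goguen} composition}\label{sec:goguen}

In this section, $T=T_P$. We prove Theorems 3 and 4 of \cite{baaj}, together with a shorter formula.

\begin{notation}
For $i\in\mathcal A_j$, we put
\[
\mu_{jil}=\frac{\gamma_{li}\beta_l-\gamma_{ji}\beta_j}{\gamma_{li}+\gamma_{ji}},\qquad
\theta_{ji}=\max_{l:\ \gamma_{li}\ge\gamma_{ji}}\Big(\beta_l-\frac{\gamma_{ji}}{\gamma_{li}}\Big),
\]
\[
\zeta_{ji}=\max_{l:\ \gamma_{li}>0}\max\Big[\Big(\beta_l-\frac{\gamma_{ji}}{\gamma_{li}}\Big)^+,\ \min\big(\mu_{jil}^+,1-\beta_j\big)\Big].
\]
\end{notation}

The term of index $l$ in $\zeta_{ji}$ is the number $P(\gamma_{ji},\beta_l,\gamma_{li},\beta_j)$ of \cite{baaj}. There, the indices with $\gamma_{li}=0$ contribute the value $0$, which does not change the maximum.

\begin{theorem}\label{th:goguen}
For the Goguen implication, $\nabla=\max_j\nabla_j$, where $\nabla_j=\min(1-\beta_j,\tau'_j)=\min(1-\beta_j,\tau_j)$ with
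\[
\tau'_j=\min_{i\in\mathcal A_j}\max_l\mu_{jil},\qquad \tau_j=\min_{i\in\mathcal A_j}\max(\theta_{ji},\zeta_{ji}).
\]
Moreover, $\nabla_j\in E_j$ for all $j$, the distance $\nabla$ is attained, and $d(\nabla)$ is the lowest Chebyshev approximation of $\beta$.
\end{theorem}

\begin{proof}
Let $0<\delta\le1-\beta_j$. The inequality (\ref{eq:key}) reads
\[
\gamma_{li}(\beta_l-\delta)^+<\gamma_{ji}(\beta_j+\delta).
\]
It fails if $i\notin\mathcal A_j$. If $i\in\mathcal A_j$, its right side is positive, so we may replace $(\beta_l-\delta)^+$ by $\beta_l-\delta$, and it becomes $\mu_{jil}<\delta$. Since $\mu_{jij}=0$, we have $\tau'_j\ge0$, and (Corollary \ref{cor:rule}) gives the formula with $\tau'_j$.

By definition, $\theta_{ji}\le\zeta_{ji}$. To get the formula with $\tau_j$ from the same corollary, it is thus enough to check that $\zeta_{ji}<\delta$ if and only if $\mu_{jil}<\delta$ for all $l$. If $\gamma_{li}=0$, then $\mu_{jil}=-\beta_j<\delta$. Let $\gamma_{li}>0$. As $0<\delta\le1-\beta_j$, the inequality $\min(\mu_{jil}^+,1-\beta_j)<\delta$ is equivalent to $\mu_{jil}<\delta$. When it holds, we have $\gamma_{li}(\beta_l-\delta)<\gamma_{ji}(\beta_j+\delta)\le\gamma_{ji}$, so $(\beta_l-\gamma_{ji}/\gamma_{li})^+<\delta$ holds too. This proves the equivalence.

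Finally, for fixed $a$, the map $y\mapsto(a\rightarrow_{GG}y)$ is either $y\mapsto\min(y/a,1)$ or the constant $1$, hence is continuous. The remaining statements follow from (Proposition \ref{prop:min}) and (Lemma \ref{lem:red}).
\end{proof}

We illustrate the shorter formula on data taken from \cite{baaj}:

\begin{example}\label{ex:data}
Let $\Gamma=\begin{bmatrix}0.6&0.49\\0.26&0.9\end{bmatrix}$ and $\beta=\begin{bmatrix}0.1\\0.4\end{bmatrix}$. We find $\tau'_1=\min\big(\frac{0.044}{0.86},\frac{0.311}{1.39}\big)=\frac{11}{215}$ and $\tau'_2=0$. So $\nabla=\frac{11}{215}$ and $d(\nabla)=\big(\frac{13}{86},\frac{15}{43}\big)$.
\end{example}

\section{Chebyshev distance for systems based on \texorpdfstring{$\min-\rightarrow_L$}{min-Łukasiewicz} composition}\label{sec:luka}

In this section, $T=T_L$. We prove Theorem 5 and Proposition 9 of \cite{baaj}, again with a shorter formula.

\begin{notation}
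We put
\[
s_{ji}=\gamma_{ji}+\beta_j-1,\qquad
\zeta_{ji}=\max_l\max\Big[(-s_{ji})^+,\ \min\Big(s_{li}^+,\frac{(s_{li}-s_{ji})^+}{2}\Big)\Big].
\]
\end{notation}

The term of index $l$ in $\zeta_{ji}$ is the number $L(1-\gamma_{ji},1-\gamma_{li},\beta_l,\beta_j)$ of \cite{baaj}.

\begin{theorem}\label{th:luka}
For the Łukasiewicz implication, $\nabla=\max_j\nabla_j$, where $\nabla_j=\min(1-\beta_j,\tau'_j)=\min(1-\beta_j,\tau_j)$ with
\[
\tau'_j=\min_i\max\Big(-s_{ji},\ \max_l\frac{s_{li}-s_{ji}}{2}\Big),\qquad \tau_j=\min_i\zeta_{ji}.
\]
Moreover, $\nabla_j\in E_j$ for all $j$, the distance $\nabla$ is attained, and $d(\nabla)$ is the lowest Chebyshev approximation of $\beta$.
\end{theorem}

\begin{proof}
Let $0<\delta\le1-\beta_j$. We have $T_L(\gamma_{li},(\beta_l-\delta)^+)=(s_{li}-\delta)^+$, both sides being $0$ when $\beta_l<\delta$. So (\ref{eq:key}) reads $(s_{li}-\delta)^+<(s_{ji}+\delta)^+$. This means that $s_{ji}+\delta$ exceeds both $0$ and $s_{li}-\delta$, i.e.,
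\begin{equation}\label{eq:luka}
-s_{ji}<\delta\quad\text{and}\quad s_{li}-s_{ji}<2\delta.
\end{equation}
The term $l=j$ shows that $\tau'_j\ge0$, and (Corollary \ref{cor:rule}) gives the formula with $\tau'_j$.

The term of index $l$ in $\zeta_{ji}$ is less than $\delta$ if and only if
\[
-s_{ji}<\delta\quad\text{and}\quad\big(s_{li}<\delta\ \text{ or }\ s_{li}-s_{ji}<2\delta\big).
\]
Adding $-s_{ji}<\delta$ to the first alternative yields the second, so this condition is again (\ref{eq:luka}). The same corollary gives the formula with $\tau_j$.

Since $\rightarrow_L$ is continuous, the remaining statements follow from (Proposition \ref{prop:min}) and (Lemma \ref{lem:red}).
\end{proof}

\begin{example}
With the data of (Example \ref{ex:data}), we have $[s_{ji}]=\begin{bmatrix}-0.3&-0.41\\-0.34&0.3\end{bmatrix}$. We find $\tau'_1=\min(0.3,0.41)=0.3$ and $\tau'_2=\min(0.34,0)=0$. So $\nabla=0.3$ and $d(\nabla)=(0.4,0.1)$.
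\end{example}

\section{Conclusion}

In this article, we derived the three formulas of \cite{baaj} from the single inequality (\ref{eq:key}), which involves only the t-norm. Attainment for the Goguen and Łukasiewicz implications follows from their continuity in the second variable, independently of the formulas. For the Gödel implication, attainment can already fail for one equation in one unknown.

As a perspective, (Theorem \ref{th:main}) holds for every continuous t-norm, so it yields a formula for $\nabla$ whenever (\ref{eq:key}) can be solved explicitly for $\delta$. It would be natural to carry this out for parametric families such as the Hamacher t-norms.

\end{document}
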